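# A SHORT PROOF OF SUN'S CRITERION FOR CONVERGENCE OF ERROR PROBABILITY ESTIMATES IN *K*-NN DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the $k$-nearest neighbor rule for an iid sample in $R^d\times\{1,\dots,s\}$, with $k$ fixed, distance ties broken by index and voting ties broken by independent uniform draws. Sun Zhigang showed that the leave-one-out error estimate converges to a constant if and only if, at every atom of $X$, the label is uniformly distributed over its possible values. In that case the deviation probabilities are exponentially small. We give a short proof, for all $k$ at once, from one packing lemma and one application of Azuma's inequality. Bai's theorem on the nonatomic case is not used and follows as a special case.

---

Fix $d\ge1$, $s\ge2$ and $k\ge1$. We observe independent copies $(X_1,\theta_1),\dots,(X_n,\theta_n)$ of a pair $(X,\theta)$ with values in $R^d\times\{1,\dots,s\}$. Write $\mu$ for the law of $X$ and $P_w(x)=P(\theta=w\mid X=x)$.

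The $k$-nearest neighbor rule of Fix and Hodges [1] ranks the observations by Euclidean distance from the point to be classified, with the smaller index first when distances are equal. It predicts the most frequent label among the first $k$, choosing uniformly at random if there are several. Let $R_n^{(k)}$ be its error probability on a new independent pair, and let $R^{(k)}=\lim_n R_n^{(k)}$. This limit is known to exist (see [2] for two classes); for completeness a proof is included at the end.

For $n>k$, let $N_j$ be the set of indices of the $k$ nearest neighbors of $X_j$ among the other observations, and let $\theta_{nj}^{(k)}$ be the label they elect. Voting ties are settled independently for different $j$. Thus $\theta_{nj}^{(k)}$ is a fixed function of the neighbors' labels and of a variable $U_j$, where the $U_j$ are iid uniform on $[0,1]$ and independent of the data. The error probability estimate is

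$$\hat R_{nk}=\frac Sn,\qquad S=\sum_{j=1}^n e_j,\qquad e_j=I(\theta_j\ne\theta_{nj}^{(k)}).$$

Bai [3] proved that for nonatomic $\mu$ the probability $P(|\hat R_{nk}-R^{(k)}|\ge\varepsilon)$ decays exponentially in $n$. Sun [4] determined exactly which atoms can be allowed.

**Definition.** *An atom $x$ of $\mu$ is regular if the nonzero numbers among $P_1(x),\dots,P_s(x)$ are all equal. Their common value is then written $1/g(x)$.*

We shall prove his theorem, together with an explicit bound.

**Theorem 1.** *For the rule described above and any distribution of $(X,\theta)$, these seven statements are equivalent:*

(i) *every atom of $\mu$ is regular;*

(ii) *for each $\varepsilon>0$ there are $a>0$ and $c<\infty$ such that $P(|\hat R_{nk}-R^{(k)}|\ge\varepsilon)<ce^{-an}$ for all $n>k$;*

(iii) *$\hat R_{nk}\to R^{(k)}$ almost surely;*

(iv) *$E|\hat R_{nk}-R^{(k)}|^\alpha\to0$ for every $\alpha>0$;*

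(v) *$E|\hat R_{nk}-R^{(k)}|^\alpha\to0$ for some $\alpha>0$;*

(vi) *$\hat R_{nk}\to R^{(k)}$ in probability;*

(vii) *$\hat R_{nk}$ converges in distribution to some constant $r$.*

*Moreover, if* (i) *holds, then for all $n\ge k+2$ and $t>0$,*

$$P\big(|\hat R_{nk}-R^{(k)}_{n-1}|\ge t\big)\le2\exp\Big(-\frac{nt^2}{32\cdot9^dk^2}\Big).\tag{1}$$

Sun's proof of (i)⇒(ii) is written out for $k=1$. It divides the sample into three parts, truncates the sets of atoms, and modifies the distribution twice in order to apply Bai's theorem.

The closest method to ours is that of Devroye, Györfi and Lugosi [5, Theorem 24.4], developed further by Celisse and Mary-Huard [6]. It combines the bounded difference inequality with Stone's lemma [7], by which an observation is a neighbor of only boundedly many others. When observations coincide and ties are broken by index, both the neighbor count and the bounded difference property fail, even under (i). For example, take $k=1$, $X$ constant and $\theta$ uniform on $\{1,2\}$. The labels $(1,2,\dots,2)$ give $\hat R_{n1}=1$, while $(2,2,\dots,2)$ give $\hat R_{n1}=0$.

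What we add is the observation that the *martingale increments* of $S$ are nevertheless bounded. An observation at a regular atom may change many later predictions there, but it does not change their chance of being correct. For the converse we keep Sun's idea of placing the first $k$ observations at an atom that is not regular, and finish by comparing two expectations.

Apart from basic measure theory and probability, we use only Azuma's inequality [8]: *if $D_1,\dots,D_n$ are martingale differences with $|D_i|\le b$ a.s., then for $y>0$*

$$P\Big(\Big|\sum_{i=1}^nD_i\Big|\ge y\Big)\le2e^{-y^2/(2nb^2)}.$$

We begin with a form of Stone's lemma that remains true when points coincide. Its proof is the classical volume comparison used to bound kissing numbers.

**Lemma 1.** *For any points $X_1,\dots,X_n$ of $R^d$, $n>k$, and any $i$,*

$$\#\{j:\ i\in N_j,\ X_j\ne X_i\}\le3^dk.$$

*Proof of Lemma 1.* Take $X_i$ as the origin. For $j$ in the set $J$ being counted, put $u_j=X_j/\|X_j\|$, and let $B_j$ be the open ball with center $u_j$ and radius $1/2$.

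Suppose that $k+1$ of these balls have a common point. Among their indices choose $j$ with $\|X_j\|$ largest. Each of the other $k$ indices $l$ has $\|u_j-u_l\|<1$, so

$$\|X_j-X_l\|\le(\|X_j\|-\|X_l\|)+\|X_l\|\,\|u_j-u_l\|<\|X_j\|=\|X_j-X_i\|.$$

This contradicts $i\in N_j$. Hence the $B_j$ cover no point more than $k$ times. They all lie in the ball of radius $3/2$ about the origin, so $\#J\cdot(1/2)^d\le k(3/2)^d$. ∎

*Proof of Theorem 1.* The Borel–Cantelli lemma gives (ii)⇒(iii), and bounded convergence gives (iii)⇒(iv). The implications (iv)⇒(v)⇒(vi)⇒(vii) are immediate. Two steps close the cycle.

**Step 1.** (i)⇒(1) and (ii). Let $n\ge k+2$ and $C=2\cdot3^dk$. Let $\mathcal F_i$ be generated by the triples $(X_l,\theta_l,U_l)$ with $l\le i$.

Fix $i$ and delete the $i$-th triple. Let $e_j'$, $j\ne i$, be the error indicators computed from the remaining sample, and let $S'$ be their sum. Then $e_j'=e_j$ unless $i\in N_j$.

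Call $j$ *late* if $X_l=X_j$ for at least $k+1$ indices $l<j$ of the full sample. Both before and after the deletion, the neighbors of a late $j\ne i$ are the first $k$ available observations located at $X_j$, and these all precede $j$. In particular, a late $j$ with $i\in N_j$ has $j>i$. Therefore

$$S-S'=\Big[e_i+\sum_{j\text{ not late},\ i\in N_j}(e_j-e_j')\Big]+\sum_{j>i}(e_j-e_j')\,I(j\text{ late}).\tag{2}$$

The sum inside the bracket has at most $3^dk$ terms with $X_j\ne X_i$, by Lemma 1. It has at most $k+1$ terms with $X_j=X_i$, since only the first $k+1$ observations at a point are not late. So the bracket is at most $3^dk+k+2\le C$ in absolute value.

We claim that each term of the last sum in (2) has conditional mean zero given $\mathcal F_i$. Let $j>i$, and condition on the larger $\sigma$-field $\mathcal G_j=\sigma(\mathcal F_{j-1},X_j,U_j)$, given which $\theta_j$ has law $(P_w(X_j))_w$. This $\sigma$-field determines whether $j$ is late and, if it is, both predictions at $X_j$. Each of them is then the label $\theta_l$ of some $l<j$ with $X_l=X_j$. Almost surely, observations coincide only at atoms, and $P_{\theta_l}(X_l)>0$ for all $l$. By (i), each prediction is thus correct with conditional probability $1/g(X_j)$. Hence

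$$E\big[(e_j-e_j')\,I(j\text{ late})\mid\mathcal G_j\big]=0,$$

which proves the claim.

It follows from (2) that $W=E(S-S'\mid\mathcal F_i)$ satisfies $|W|\le C$ a.s. Since $S'$ does not involve the $i$-th triple, $E(S'\mid\mathcal F_i)=E(S'\mid\mathcal F_{i-1})$. Consequently

$$D_i:=E(S\mid\mathcal F_i)-E(S\mid\mathcal F_{i-1})=W-E(W\mid\mathcal F_{i-1}),\qquad|D_i|\le2C\ \text{ a.s.}$$

These martingale differences sum to $S-ES$. Each $\theta_{nj}^{(k)}$ is computed from an iid sample of size $n-1$ independent of $(X_j,\theta_j)$, so $ES=nR_{n-1}^{(k)}$. Azuma's inequality with $b=2C$ and $y=nt$ now gives (1).

For all large $n$ we have $|R_{n-1}^{(k)}-R^{(k)}|\le\varepsilon/2$. Taking $t=\varepsilon/2$ in (1), and choosing $c>2$ large enough to cover the finitely many other $n$, we obtain (ii).

**Step 2.** (vii)⇒(i). Let $x$ be an atom, and let $u,v$ be labels with $P_u(x)>0$ and $P_v(x)>0$. We must show that $P_u(x)=P_v(x)$.

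For $w\in\{u,v\}$, let $A_w$ be the event that the first $k$ observations all equal $(x,w)$. Its probability is positive and does not depend on $n$. Since $0\le\hat R_{nk}\le1$, (vii) gives $E|\hat R_{nk}-r|\to0$, and hence $E(\hat R_{nk}\mid A_w)\to r$. By independence, conditioning on $A_w$ has the same effect on the law of the sample as overwriting the first $k$ observations with $(x,w)$. If $S^w$ is the number of errors after this overwriting, it follows that

$$\frac1nE(S^v-S^u)\to0.\tag{3}$$

The two overwritten samples have the same sets $N_j$. Consider $j>k$. If $X_j=x$, then $N_j=\{1,\dots,k\}$ and the two predictions are $v$ and $u$. If $X_j\ne x$, the predictions can differ only when $N_j$ meets $\{1,\dots,k\}$. The index rule then forces $1\in N_j$, which by Lemma 1 happens for at most $3^dk$ such $j$. Allowing also for the $k$ indices $j\le k$, we get

$$\Big|S^v-S^u-\sum_{j>k}I(X_j=x)\big[I(\theta_j=u)-I(\theta_j=v)\big]\Big|\le3^dk+k.$$

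Taking expectations shows that the left side of (3) tends to $\mu(\{x\})\,(P_u(x)-P_v(x))$. Hence $P_u(x)=P_v(x)$, and Theorem 1 is proved. ∎

**Remark (existence of $R^{(k)}$).** This fact is taken as known in [4]. For any $s$ and any distribution, it follows from Lemma 1 by Stone's approximation argument [7].

Let $Y_1,\dots,Y_k$ be the nearest neighbors of $X$ among $X_1,\dots,X_n$. For bounded Borel $f$ put $T_n(f)=E\sum_{l=1}^k|f(Y_l)-f(X)|$. Any member of a sample of size $n+1$ can play the role of $X$, so by the triangle inequality and Lemma 1,

$$T_n(f)=\frac1{n+1}\,E\sum_{j=1}^{n+1}\ \sum_{i\in N_j,\ X_i\ne X_j}|f(X_i)-f(X_j)|\le(3^d+1)k\,E|f(X)|.\tag{4}$$

Almost surely $X$ lies in the support of $\mu$, so $Y_l\to X$ a.s. Thus $T_n(f)\to0$ for bounded continuous $f$. Such functions are dense in $L^1(\mu)$ and $T_n$ is subadditive, so by (4) the same holds for all bounded Borel $f$.

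Given $X,X_1,\dots,X_n$, the labels of $X,Y_1,\dots,Y_k$ are independent. Replace the law of the label of each $Y_l$ by $(P_w(X))_w$. This changes the conditional error probability by at most $\sum_{l,w}|P_w(Y_l)-P_w(X)|$, and turns it into a function $q(X)$ that does not depend on $n$. Therefore

$$|R_n^{(k)}-Eq(X)|\le\sum_{w=1}^sT_n(P_w)\to0.$$
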